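\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\f}{{\sf f}}
\newcommand{\x}{{\sf x}}
\newcommand{\op}{{\rm op}}

\begin{document}

\title{Exact Bayes-Optimal Error of Blind Calibration and Dictionary Learning for Small Matrix Noise or Strong Overcompleteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the large-size limit of the mutual information, and from it the minimal mean-squared errors, when a Gaussian matrix and a proportional number of signals are both unknown. The signal entries may follow any centered law of finite variance, and the measurement noise may have any positive variance. We assume one of two explicit conditions. The first covers calibration from a sufficiently accurate copy of the matrix. The second covers sufficiently overcomplete dictionaries with enough signals, even when no copy is available. The limit is a one-dimensional minimization. Its matrix part is given by the error of the best matrix-polynomial estimator in a Gaussian model, and lies between two convergent sequences of finite least-squares problems. The central step shows that these polynomial estimators are Bayes optimal for Gaussian factors. We deduce this from the connectedness of a domain of operators, without assuming log-concavity.
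\end{abstract}

\section{Introduction}
When a measuring device is imperfectly known, its matrix must be estimated together with the signals it measures. The basic question is how accurately this can be done. We study it in the random ensemble of \cite{KMZ}.

Let $F$ be an $M\times N$ standard Gaussian matrix. Let $X$ be an $N\times P$ matrix with iid entries of a law $P_X$ having mean zero and variance one. One observes
\begin{equation}\label{model}
Y=FX/\sqrt N+\sqrt\Delta\,Z,\qquad F'=\sqrt a\,F+W,\qquad X'=\sqrt b\,X+W',
\end{equation}
where $\Delta>0$ and $Z,W,W'$ are independent standard Gaussian matrices. We let $N\to\infty$ with $M/N\to\alpha>0$ and $P/N\to\pi>0$. \emph{Blind calibration} with matrix noise $\eta$ is the case $a=1/\eta$, $b=0$. \emph{Dictionary learning} is the case $a=b=0$. Gauss--Bernoulli signals are included after rescaling. Our object is
\[
I_N(\Delta,a,b)=N^{-2}\,I(F,X;Y,F',X'),
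\]
whose derivatives give the minimal mean-squared errors (MMSE). We write $G_N$ for the same quantity when $P_X$ is Gaussian.

\subsection{Related works}
Scalar replica formulas for this problem were proposed in \cite{KMZ,SK,KKMSZ}, and \cite{KMZ} asked for a rigorous treatment. These formulas neglect correlations that contribute at leading order \cite{MKMZ}. Corrections have been sought by perturbative and spectral replica methods \cite{MKMZ,BM}.

With Gaussian factors and no side information, rotation invariance reduces the problem to spherical integrals \cite{MKMZ,Troiani,PBM}. Beyond that case, \cite{Semerjian} studies low-degree estimators. For the symmetric model, \cite{BCKO} proposes a phase diagram and proves that the answer can depend on the prior. Gaussian equivalence and Bayes optimality are also left open in the related setting of \cite{He}.

With side information on both factors, even the Gaussian problem is a multi-matrix model. Polynomial estimators then compute a free Fisher information in the sense of \cite{Voiculescu}. Their optimality is known for uniformly convex potentials \cite{Jekel}, a hypothesis that (\ref{model}) does not satisfy. Our replacement uses Fock spaces of noncommutative varieties \cite{AP} and lower bounds of van Trees type \cite{WW}.

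Replacing a prior by a Gaussian one of matched posterior variance is the idea of expectation-consistent inference \cite{OW}. Our justification of it borrows ideas from \cite{RP,Adaptive}.

\subsection{Main results}
Put $\sigma=(1+a)^{-1/2}=\sqrt{\eta/(1+\eta)}$. We assume $\alpha<1\le\pi$ and one of
\begin{equation}\label{cond}
\text{(A)}\quad \sqrt\alpha+\sigma(1+\sqrt\pi)\le1,
\qquad\qquad
\text{(B)}\quad \frac{\alpha(4-\alpha)}{2(1-\alpha)^2}+\frac4{3\pi}<1 .
\end{equation}
Neither condition involves $\Delta$, $b$ or $P_X$. For the two pairs $(\alpha,\eta)=(0.5,10^{-2})$ and $(0.3,10^{-4})$ simulated in \cite{KMZ}, (A) allows $\pi\le3.7$ and $\pi\le1900$ respectively. Condition (B) allows every $\eta\le\infty$. It holds for $\alpha\le1/8$, $\pi\ge2$, and for $\alpha\le1/5$, $\pi\ge4$.

For $a,b>0$, let $\mathcal P_k$ be the space of linear combinations, with coefficients independent of $N$, of $M\times P$ products of at most $k$ factors among
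\[
Y/\sqrt N,\qquad F'X'/N,\qquad F'F'^T/N,\qquad X'^TX'/N
\]
and their transposes. Define
\begin{align}
\mathfrak m_k(\Delta,a,b)&=\min_{p\in\mathcal P_k}\lim_{N\to\infty}N^{-1}\E\|FX/N-p\|^2,
\qquad \mathfrak m=\inf_k\mathfrak m_k,\\
\mathcal G(\Delta,a,b)&=\frac\alpha2\log(1+a)+\frac\pi2\log(1+b)+\frac12\int_0^{1/\Delta}\mathfrak m(1/s,a,b)\,ds .\label{G}
\end{align}
Each $\mathfrak m_k$ is a finite least-squares problem whose coefficients are given by Wick's rule.

\begin{theorem}[Gaussian signals]\label{thG}
Assume $\alpha<1\le\pi$, (A) or (B), and $a,b>0$. Then $G_N\to\mathcal G$ for every $\Delta>0$. For almost every $\Delta$, the MMSE per entry of $FX/\sqrt N$ converges to $\mathfrak m$. A bounded number of matrix multiplications therefore attains it to any prescribed accuracy.
\end{theorem}

Since $G_N$ is uniformly Lipschitz in $(a,b)$, both $\mathcal G$ and the convergence extend to $a=0$ or $b=0$. Section~\ref{secG} also gives explicit lower bounds increasing to $\mathcal G$, so it can be computed with a certified error.

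For $x\sim P_X$ and an independent standard Gaussian $z$, let
\[
i(\gamma)=I(x;\sqrt\gamma\,x+z),\qquad
c(v)=\sup_{\gamma\ge0}\Big\{i(\gamma)-\frac12\log(1+\gamma+v)\Big\}.
\]

\begin{theorem}[Any signal prior]\label{thmain}
Assume $\alpha<1\le\pi$ and (A) or (B), with $a,b\ge0$. For every centered $P_X$ of unit variance and every $\Delta>0$,
\begin{equation}\label{formula}
\lim_{N\to\infty}I_N=\mathcal I:=\min_{v\ge0}\big\{\mathcal G(\Delta,a,b+v)+\pi c(v)\big\}.
\end{equation}
The MMSEs per entry of $F$, $X$ and $FX/\sqrt N$ converge respectively to $\frac2\alpha\partial_a\mathcal I$, $\frac2\pi\partial_b\mathcal I$ and $\frac2{\alpha\pi}\partial_{1/\Delta}\mathcal I$ wherever the corresponding two-sided derivative exists.
\end{theorem}

By concavity, each derivative exists at all but countably many interior values of its variable. At $a=0$ or $b=0$, the one-sided derivative gives the error under side information that vanishes after $N\to\infty$.

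Section~\ref{secR} expresses $I_N$ through $G_N$, without identifying any limit. Section~\ref{secG}, which can be read independently, solves the Gaussian model. Conditions (\ref{cond}) enter only in Lemma~\ref{conn}.

\section{Asymptotic analysis by successive replacements}\label{secR}

\begin{proposition}\label{red}
For all $\alpha,\pi,\Delta>0$, all $a,b\ge0$ and every sufficiently large fixed $\bar v$,
\[
I_N(\Delta,a,b)-\min_{0\le v\le\bar v}\{G_N(\Delta,a,b+v)+\pi c(v)\}\to0 .
\]
\end{proposition}

Until the end of the proof, $P_X$ is a Lipschitz image of a standard Gaussian. In this section $\|\cdot\|$ is the Frobenius norm. The operator norms of $F/\sqrt N$, $X/\sqrt N$ and their conditional expectations are bounded outside events of probability $e^{-\Omega(N)}$, and have bounded $L^p$ norms for $p=O(N)$. We omit the exponentially small contributions of these events.

\subsection{Four tools}
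\emph{(T1)} If two laws on $\mathbb R^n$ are convolutions with $\mathcal N(0,I)$, their entropies differ by at most $\sqrt n$ times their $W_2$ distance. This is the HWI inequality \cite{OV}.

\emph{(T2)} Let $D_\tau$, $0\le\tau\le1$, consist of Gaussian observations of functions of $\theta$, with signal-to-noise ratios (SNRs) nondecreasing in $\tau$. Suppose one of them is $\sqrt\tau\,U(\theta)+\text{noise}$. If $O$ is independent of $D_\tau$ given $\theta$, and $\Psi=\Psi(\theta,O)$, then
\[
\int_0^1\!\E\|\Cov(\Psi,U|D_\tau,O)\|^2d\tau\le\E\|\Psi\|^2,\qquad
\int_0^1\!\E\|\E[U|D_\tau,O]-\E[U|D_\tau]\|^2d\tau\le2I(\theta;O).
\]
Indeed, the integrands are the derivatives, with respect to that one SNR, of the nondecreasing quantities $\E\|\E[\Psi|D_\tau,O]\|^2$ and $-2I(\theta;O|D_\tau)$ \cite{GSV,EM}.

\emph{(T3)} Mutual information is submodular in the SNRs, because MMSEs decrease under further observation. Its largest minimizer in one SNR, after adding any continuous function of that SNR, is thus nondecreasing in the others \cite{Topkis}. Also, a symmetric submodular function satisfies the Lorentz-type inequality
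\[
f(v_1,\dots,v_n)\ge\frac1n\sum_jf(v_j,\dots,v_j).
\]
To see this, sort the $n$ cyclic shifts of $v$ by repeatedly replacing a pair with its coordinatewise minimum and maximum.

\emph{(T4)} Write $\mmse=2i'$ and $\ell(\gamma)=1/\mmse(\gamma)-1-\gamma$. Since $\mmse'\le-\mmse^2$ \cite{GWSV}, $\ell$ is nondecreasing, and $\ell(0)=0$. The supremum defining $c(\ell(\gamma))$ is therefore attained at $\gamma$. Hence
\begin{equation}\label{scalar}
i(\gamma)=\min_{v\ge0}\{\tfrac12\log(1+\gamma+v)+c(v)\},\quad\text{with minimizer }v=\ell(\gamma).
\end{equation}

\subsection{One signal sees a linear Gaussian channel}
Let $U=(F,FF^T/\sqrt N)$. Let $D=D_\tau$ consist of $F'$, the observation $\sqrt\tau\,U+\text{noise}$, and $P-1$ columns of $(Y,X')$. Each of these signals has prior $P_X$ or $\mathcal N(0,1)$, and its own bounded side SNR, nondecreasing in $\tau$. All estimates are uniform over these choices. Set
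\[
A=F/\sqrt{N\Delta},\quad \hat A=\E[A|D],\quad
\Sigma=I+\E[AA^T|D]-\hat A\hat A^T,\quad K=\hat A^T\Sigma^{-1}\hat A .
\]
We truncate the spectrum of $K$ at a large constant, which changes it only on a negligible event.

Let $\omega=(\omega_0,r_1,\dots,r_N)$ be the standard Gaussian vector generating $D$. Here $r_i$ generates column $i$ of $F$, row $i$ of $X$, and the noises in their direct observations. Permuting the $r_i$ permutes the rows and columns of $K$; we call this \emph{equivariance}. Let $T_\zeta$ be the Ornstein--Uhlenbeck semigroup in $\omega$.

Let $w\in\mathbb R^N$ have independent entries, the first $n$ Gaussian and the others of law $P_X$. Put $J_n(Q)=I(w;Q^{1/2}w+z)$. The gradient of $J_n$ is half the mean posterior covariance, so
\begin{equation}\label{Jlip}
|J_n(Q)-J_n(Q')|\le\sqrt N\,\|Q-Q'\| .
\end{equation}

\begin{lemma}\label{column}
The following hold uniformly in $n$ and in bounded diagonal $\Lambda\succeq0$, with errors measured in $L^1(d\tau)$.
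\begin{enumerate}
\item[(a)] $I(F,w;Aw+z,\Lambda^{1/2}w+z'\,|\,D)=\E[\frac12\log\det\Sigma+J_n(K+\Lambda)]+o(N)$.
\item[(b)] For any deterministic family of at most $2^N$ such matrices, the differences $J_n(K+\Lambda)-J_n(K+\Lambda')$ have expected maximal deviation $o(N)$ from their means.
\item[(c)] $\E\|K-T_\zeta K\|^2\le\zeta N\,C(\tau)+o(1)$, where $\int_0^1C(\tau)d\tau$ is bounded.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take $k=\lfloor N^{2/3}\rfloor$ independent copies of $w$ as the columns of $\mathbf W$. For $s\in[0,1]$ set
\[
B=\sqrt s(A-\hat A),\qquad \mathbf R=B\mathbf W+\mathbf Z,\qquad \Sigma_s=I+s(\Sigma-I).
\]
Brackets and covariances refer to the posterior given $(D,\mathbf W,\mathbf R)$. The negative score of $\mathbf R$ given $(D,\mathbf W)$ is $S=\langle\mathbf Z\rangle$. Let $\mathcal K$ be the mean relative entropy of that conditional law at $s=1$ with respect to $\mathcal N(0,\Sigma)^{\otimes k}$. The I-MMSE relation gives
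\[
\mathcal K=\frac12\int_0^1\E\|S-\Sigma_s^{-1}\mathbf R\|^2\frac{ds}s\le\frac12\int_0^1\mathfrak d_s\frac{ds}s,
\]
where, using $\E\,S\cdot\mathbf R=Mk$,
\[
\mathfrak d_s:=\E\|\Sigma_s^{1/2}S-\Sigma_s^{-1/2}\mathbf R\|^2
=\E\,S\cdot(\Sigma_s-I)\mathbf Z-\E\,S\cdot B\mathbf W .
\]

A Lipschitz image $x$ of a Gaussian, centered and of unit variance, has a bounded Stein kernel $\vartheta$ of mean one: $\E\,xf(x)=\E\,\vartheta(x)f'(x)$. Write $\vartheta_{jl}$ for the kernel of $\mathbf W_{jl}$, and denote columns by subscripts. Let $H_l=\nabla_{\mathbf R_l}S_l=I-\Cov(\mathbf Z_l)$ and
\[
t_{jl}=\langle B_j\cdot\mathbf Z_l\rangle=\langle B_j\rangle\cdot S_l-\operatorname{div}_{\mathbf R_l}\langle B_j\rangle .
\]
At fixed $\mathbf R$ we have $\partial_{\mathbf W_{jl}}S_l=-\nabla_{\mathbf R_l}t_{jl}$. Integrating by parts in $\mathbf W$, $\mathbf Z$ and $\mathbf R$ yields
\begin{equation}\label{disc}
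\mathfrak d_s=\sum_{j,l}\E\,\vartheta_{jl}t_{jl}^2-\sum_l\E\Tr(H_lE_l),\qquad
E_l=\sum_j\vartheta_{jl}\langle B_jB_j^T\rangle-(\Sigma_s-I).
\end{equation}

The $k$ new columns carry $O(Nk)$ nats about $F$. By (T2), after integration in $\tau$,
\[
\E\|\langle A\rangle-\hat A\|^2+\E\|\langle AA^T\rangle-\E[AA^T|D]\|^2+\E\|\Cov(A,\mathbf Z)\|^2\le Ck,
\qquad \E\|\Cov A\|^2\le C .
\]
Applying (T2) in $s$ gives $\int\sum_l\E\|H_l\|^2ds\le CNk$. The Gaussian divergence inequality gives
\[
\E t_{jl}^2\le\E\|\langle B_j\rangle\|^2+\E\|\Cov(B_j,\mathbf Z_l)\|^2,
\]
so the first sum in (\ref{disc}) is $O(sk^2)$ on average. Next,
\[
E_l=\sum_j(\vartheta_{jl}-1)\Cov B_j+\langle B\rangle\operatorname{diag}(\vartheta_{\cdot l}-1)\langle B\rangle^T+\langle BB^T\rangle-(\Sigma_s-I).
\]
The matrix $(\vartheta_{jl}-1)$ has squared operator norm $O(N)$, and $\sum_j\|\Cov B_j\|^2\le s^2\|\Cov A\|^2$. Hence $\int\sum_l\E\|E_l\|^2d\tau\le Cs^2(N+k^2)$. Altogether,
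\[
\int_0^1\mathcal K\,d\tau\le C\big(k^2+\sqrt{Nk(N+k^2)}\big)=o(Nk).
\]

Talagrand's inequality \cite{Talagrand} and (T1) now let us replace $A\mathbf W+\mathbf Z$ by $\hat A\mathbf W+\Sigma^{1/2}\mathbf Z$ in entropies conditional on $D$ and on any side observation of $\mathbf W$. The error is at most a function of $D$, independent of $\Lambda$, with mean $o(Nk)$. For one column the relative entropy is at most $\mathcal K/k$, which proves (a).

For (b), let $\iota_\Lambda$ be minus the log-density, given $D$, of the $k$ observations and their side observations. Up to the error just described,
\[
\E[\iota_\Lambda|D]=k\,[\tfrac12\log\det\Sigma+J_n(K+\Lambda)]+\text{const}.
\]
Scores are posterior means of noises. Thus the gradient of $\iota_\Lambda$ in the underlying Gaussians has $L^N$ norm $O(N)$, and Gaussian concentration gives $\|\iota_\Lambda-\E\iota_\Lambda\|_{L^N}\le CN^{3/2}$. Taking a maximum over $2^N$ choices costs a factor two. Since $N^{3/2}=o(Nk)$, (b) follows.

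For (c), the Jacobian of $\E[U|D]$ in the observations is the posterior covariance of $U$ with their noiseless values. The observations have bounded Jacobian in $\omega$, in operator norm. So (T2) gives $\int\E\|\nabla_\omega\E[U|D]\|^2d\tau\le CN^2$. Finally, $K$ is a Lipschitz function of $\E[U|D]/\sqrt N$ on sets of bounded operator norm.
\end{IEEEproof}

\subsection{Decoupling in the linear channel}
We add side SNR $t+v_j(t)$ to coordinate $j$ of the channel with matrix $K$. Here $t\in[0,1]$, and the $v_j$ are deterministic, nonnegative, bounded and nondecreasing.

\begin{lemma}\label{decouple}
Let $K=T_\zeta K_0$, where $K_0$ is equivariant, $0\preceq K_0\preceq LI$, and $\zeta>0$ is fixed. Give coordinate $i$ either of the two priors, and a bounded side SNR $s$ of its own. There is $\gamma=\gamma(\omega,t)\in[0,L+1]$, independent of these two choices, such that the information about $w_i$ equals that of a scalar Gaussian channel of SNR $\gamma+s$, up to $o(1)$ in $L^1(d\mathbb P\,dt)$. The error is uniform in $i$, $n$ and the $v_j$.
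\end{lemma}

\begin{IEEEproof}
Fix a small $\varepsilon>0$. Write $r=r_i$ and $\bar K=\E_rK$.

\emph{Step 1: the dependence on $r$ is delocalized.} We construct an $(N-1)\times N$ matrix $R$, polynomial of bounded degree $d$ in $r$, such that
\begin{equation}\label{R}
\E\big\|R-[K_{-i,i},(K-\bar K)_{-i,-i}]\big\|^2\le\varepsilon^3/2,\qquad \E_rRR^T\preceq(C/N)I .
\end{equation}
The Hoeffding decomposition in $r_1,\dots,r_N$ satisfies $\sum_S|S|^2\E\|K_S\|^2\le C_\zeta N$. By symmetry, the terms containing $i$ have total weight $O(1)$, and those containing a given pair have weight $O(1/N)$.

Take a block $\mathcal B\ni i$ of size $\lfloor\delta N\rfloor$. For $j\in\mathcal B$ let
\[
E^j=\E[K|r_j,\omega_{-\mathcal B}]-\E[K|\omega_{-\mathcal B}].
\]
Then $\E\|K-\bar K-E^i\|^2=O(\delta)$. Rows and columns in $\mathcal B\setminus\{i\}$ also carry weight $O(\delta)$. Orthogonality gives $\sum_j\E_{r_j}(E^j)^2\preceq L^2I$. These summands agree on the coordinates outside $\mathcal B$, so each is at most $L^2/|\mathcal B|$ there.

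Likewise, the columns of $\E[K|\omega_{-\mathcal B}]$ indexed by $\mathcal B$ agree outside $\mathcal B$, so they have squared norm at most $L^2/|\mathcal B|$ there. Each $r_j$, $j\ne i$, has influence $O(1/N)$ on column $i$. Hence $\E\|\bar K_{-i,i}\|^2=O(\delta)+o(1)$.

We obtain $R$ from $E^i$ by zeroing the rows and columns in $\mathcal B\setminus\{i\}$, deleting row $i$, and truncating the Hermite degree in $r$. Truncation costs at most $L^2\sup_{n>d}ne^{-2\zeta n}$. This proves (\ref{R}).

\emph{Step 2: the cavity covariance is constant along $R$.} Let $y^0=(Q^0)^{1/2}w_{-i}+z$, where
\[
Q^0=\bar K_{-i,-i}+4\varepsilon I+\operatorname{diag}(t+v_j).
\]
Let $B$ be $\Cov(w_{-i}|y^0)$ minus its average over $y^0$, and let $m(t)$ be the total MMSE. We claim that for every fixed $0\preceq A_0\preceq I$ and $\delta\in(0,1]$,
\begin{equation}\label{weak}
\E_{y^0}|\Tr A_0B|\le C[m(t)-m(t+\delta)]+C\sqrt N/\delta .
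\end{equation}
Put $p=A_0^{1/2}w_{-i}$, $\hat p=\E[p|y^0]$ and $o=\sqrt\delta\,p+z'$. The information density of $(p,o)$ given $y^0$ has variance $O(N)$, by the Poincar\'e inequality. The log-ratio of the law of $o$ given $y^0$ to $\mathcal N(\sqrt\delta\,\hat p,I)$ has mean at most $\frac\delta2[m(t)-m(t+\delta)]$, by I-MMSE. Its absolute mean exceeds its mean by at most one. These two variables sum to
\[
\tfrac\delta2\|p-\hat p\|^2+\sqrt\delta\,z'\cdot(p-\hat p).
\]
This bounds the fluctuations of $\|p-\hat p\|^2$. Conditioning on $y^0$ gives (\ref{weak}). With $\delta=N^{-1/4}$, its right side integrates to $o(N)$.

By (T2), $\int\E\|B\|^2dt\le N$. It therefore suffices to treat $B_*=B\,1_{\{\|B\|^2\le\Gamma N\}}$ for large fixed $\Gamma$. Primes will denote independent copies given $\omega_{-i}$. Split $B_*'$ at spectral level $u$, and use (\ref{weak}) for its bounded part. The remaining part has nuclear norm at most $\Gamma N/u$, and the mean posterior covariance is at most $I$. Thus $\int\E|\Tr BB_*'|\,dt=o(N)$, and so $\int\E(\Tr B_*B_*')^2dt=o(N^2)$.

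Conditionally on $\omega_{-i}$, the matrices $R$ and $B$ are independent. Cauchy--Schwarz and hypercontractivity give
\begin{align*}
\E\|R^TB_*R\|^2&\le\big(\E\|R^TR'\|^4\big)^{1/2}\big(\E(\Tr B_*B_*')^2\big)^{1/2}\\
&\le9^d\,\|\E_rRR^T\|^2\,\big(\E(\Tr B_*B_*')^2\big)^{1/2}.
\end{align*}
By (\ref{R}), $\|\E_rRR^T\|^2=O(1/N)$, so this tends to zero on average.

Let $\mathcal H$ be the span of the left singular vectors of $R$ with singular value above $\varepsilon$. Its dimension is bounded in probability. We have shown that the compression of $B$ to $\mathcal H$ tends to zero in probability.

\emph{Step 3: a finite-dimensional Gaussian problem.} Form $\tilde K$ from $K_{ii}$, $\bar K_{-i,-i}$ and the two blocks of $R$ compressed to $\mathcal H$, and add $4\varepsilon I$. With probability at least $1-\varepsilon$,
\[
K\preceq\tilde K\preceq K+8\varepsilon I .
\]
Information about $w_i$ is bounded and monotone in the channel matrix. Replacing $K$ by $\tilde K$ therefore costs $O(\varepsilon)$ after integration in $t$.

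Let $\Pi$ project onto $(Q^0)^{-1/2}\mathcal H$. Set $p=\Pi(Q^0)^{1/2}w_{-i}$ and $y^-=(I-\Pi)y^0$. Subtract the quadratic form of the channel $y^-$ from that of the channel with matrix $\tilde K$ and its side SNRs. The difference depends only on $(w_i,p)$. It is nonnegative, as one sees by choosing $(Q^0)^{1/2}w_{-i}=p$. So the channel is equivalent to $y^-$ together with a linear Gaussian observation of $(w_i,p)$.

Step 2 says that $\Cov(p\,|\,y^-,p+\Pi z)$ is asymptotically a matrix $\Gamma_0$ depending only on $(\omega,t)$. Its norm is bounded away from one, since $\Cov p$ is bounded. A law whose posterior covariance in Gaussian noise is constant has a quadratic output log-density. It is therefore Gaussian, with covariance $\Gamma_0(I-\Gamma_0)^{-1}$.

The conditional fourth moments of $p$ are bounded in probability. By compactness, the centered law of $p$ given $y^-$ approaches that Gaussian in $W_2$, in probability. Integrating out a Gaussian $p$ leaves a scalar Gaussian channel for $w_i$, of SNR $\gamma+s$ with $\gamma\le\tilde K_{ii}$. Apply (T1) and let $\varepsilon\to0$.
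\end{IEEEproof}

\begin{lemma}\label{linear}
Let $K$ be equivariant with $0\preceq K\preceq LI$. Suppose Lemma~\ref{column}(b) holds on average over $n$, and Lemma~\ref{column}(c) holds with a fixed constant. For $\bar v\ge\ell(L+2)$,
\[
\E J_0(K)=\min_{0\le v\le\bar v}\{\E J_N(K+vI)+Nc(v)\}+o(N).
\]
\end{lemma}

\begin{IEEEproof}
By (\ref{Jlip}), we may replace $K$ by $T_\zeta K$, with $\zeta\to0$ so slowly that Lemma~\ref{decouple} still applies. Property (b) is preserved. Add SNR $t$ everywhere. Then replace the coordinates, one at a time, by Gaussian ones with SNR $t+v_i(t)$.

We first show that $\gamma$ is asymptotically deterministic. Let $m_j(K,t)$ be the MMSE of coordinate $j$, and $\bar m_j(t)$ its mean. Increase the SNR by $\delta$ on the set $\{j:m_j<\bar m_j\}$. Concavity and (b), applied to all subsets, give
\[
\sum_j\E(\bar m_j-m_j)_+\le\sum_j[\bar m_j(t)-\bar m_j(t+\delta)]+o(N)/\delta .
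\]
The unreplaced coordinates are exchangeable. So $m_i$ concentrates, on average over $i$ and $t$. Lemma~\ref{decouple} and concavity in $s$ give $m_i=\mmse(\gamma+t)+o(1)$. As $\mmse$ is strictly decreasing, $\gamma$ concentrates at some $\bar\gamma_i(t)$.

By the chain rule, replacing coordinate $i$ and adding $c(v_i)$ changes the mean information by
\[
\tfrac12\log(1+\bar\gamma_i+t+v_i)+c(v_i)-i(\bar\gamma_i+t)+o(1),
\]
on average over $i$ and $t$. For constant $v_i=v$, this is at least $o(1)$ by (\ref{scalar}), which gives the upper bound.

For the lower bound, let $v_i(t)$ be the largest minimizer in $[0,\bar v]$ of the exact change. It is nondecreasing in $t$, by (T3) and induction on $i$. By (\ref{scalar}) the total change is $o(N)$. The last inequality of (T3) then bounds the final quantity below by its minimum over constant $v$.

This proves the identity for $K+tI$ in $L^1(dt)$. Both sides are $O(N)$-Lipschitz in $t$, so it holds at $t=0$.
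\end{IEEEproof}

\subsection{Proof of Proposition~\ref{red}}
Add the observation $\sqrt\tau\,U+\text{noise}$ to (\ref{model}). Replace the signals, one at a time, by Gaussian signals with side SNR $b+v_l(\tau)$. By the chain rule and Lemma~\ref{column}(a), a replacement changes the information by
\[
\E J_N(K+(b+v_l)I)-\E J_0(K+bI)+o(N).
\]
By Markov's inequality, Lemma~\ref{linear} applies to $K+bI$ outside a set of $\tau$ of arbitrarily small measure, uniformly in $l$.

Now repeat the end of the preceding proof, with cost $Nc(v_l)$ per signal. Constant $v_l$ gives the upper bound. The largest greedy minimizers, which are nondecreasing in $\tau$, give the lower bound by (T3). The identity holds in $L^1(d\tau)$, and hence at $\tau=0$ by Lipschitz continuity.

It remains to remove the regularity assumption. Put $\gamma_0=b+\alpha/\Delta+1$. Revealing $F$ and using Jensen's inequality gives, for large $N$,
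\[
\partial_vG_N(\Delta,a,b+v)\ge\frac{P}{2N(1+\gamma_0+v)}.
\]
Also $c(v)\ge i(\gamma_0)-\frac12\log(1+\gamma_0+v)$, with equality at $v=\ell(\gamma_0)$. So the minimum may be restricted to $v\le\ell(\gamma_0)$, up to $o(1)$.

Approximate $P_X$ in $W_2$ by normalized Lipschitz images of a Gaussian. By (T1), $I_N$ converges uniformly in $N$, and $i$ converges locally uniformly. Then $\ell(\gamma_0)$ converges by concavity. Since $i(\gamma)-\frac12\log(1+\gamma)$ is nonincreasing, restricting the supremum in $c(v)$ to $\gamma\le\Gamma$ costs at most $v/(2\Gamma)$. Thus $c$ also converges locally uniformly. \hfill$\blacksquare$

\section{Optimality of polynomial estimators}\label{secG}
Both factors are now Gaussian and $a,b>0$. We bound the MMSE above by polynomial estimators and below by integration by parts. We then show that the bounds meet if a certain operator domain is connected, and prove that it is.

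\subsection{Two bounds in Fock space}
We use two types, $\f$ and $\x$, with sizes $d_\f=\alpha$, $d_\x=\pi$ and SNRs $t_\f=a$, $t_\x=b$. Set
\[
(S_\f,S_\x,W_\f,W_\x,z_{\f\x},z_{\x\f})=N^{-1/2}(F,X^T,W,W'^T,Z,Z^T).
\]
The \emph{letters} are $z_{\f\x}$, $z_{\x\f}$ and
\[
m^{AB}_{\mu\nu}=A_\mu B_\nu^T-\delta_{AB}\delta_{\mu\nu}I,\qquad A,B\in\{S,W\},\quad\mu,\nu\in\{\f,\x\}.
\]
To a composable word we associate the product of its letters, restricted to self-avoiding index paths. There is one empty word of each type, associated with the identity matrix.

For the inner product $N^{-1}\E\Tr(AB^T)$, distinct words give orthogonal matrices. A word passing through types $\mu_0,\dots,\mu_k$ has limiting squared norm $d_{\mu_0}\cdots d_{\mu_k}$. Let $\mathcal F$ be the Hilbert space with this orthogonal basis. Finite combinations of words are multiplied by concatenation. By the usual Wick expansion, an unrestricted matrix product equals its word plus a combination of shorter words, up to $o(1)$ in norm.

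In $2\times2$ block notation, put $u=z/\sqrt\Delta$, which is off-diagonal, and $t=\operatorname{diag}(a,b)$. Let $\mathcal J$ be the two-sided ideal generated by the relations
\begin{equation}\label{rel}
m^{SB}-\sqrt t\,m^{WB}=u(\delta_{SB}+m^{SB}),\qquad
m^{AS}-m^{AW}\sqrt t=(\delta_{AS}+m^{AS})u .
\end{equation}
Let $\mathcal A$ be the closure of the finite combinations of words that are orthogonal to $\mathcal J$. The target is $\Psi=m^{SS}_{\f\x}=FX/N$. Write $e_N$ for its MMSE in the norm above, and $\mathsf P$ for orthogonal projections.

\begin{lemma}\label{bounds}
For all positive parameters,
\[
\mathfrak m^-:=\|\Psi\|^2-\|\mathsf P_{\mathcal J^\perp}\Psi\|^2\le\liminf e_N\le\limsup e_N\le\|\Psi\|^2-\|\mathsf P_{\mathcal A}\Psi\|^2=\mathfrak m .
\]
\end{lemma}

\begin{IEEEproof}
We first show that each element of $\mathcal J$ has posterior mean $o(1)$. Let $\bar\mu$ be the type other than $\mu$. The divergence-free vector field
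\[
\mathcal D_{ji}=\partial_{(S_\mu)_{ji}}-\sqrt{t_\mu}\,\partial_{(W_\mu)_{ji}}-\Delta^{-1/2}\sum_l(S_{\bar\mu})_{li}\,\partial_{z_{jl}}
\]
preserves the observations. For any polynomial $\phi$, the variable
\[
(S_\mu-\sqrt{t_\mu}W_\mu-uS_{\bar\mu})_{ji}\,\phi-N^{-1}\mathcal D_{ji}\phi
\]
therefore has posterior mean zero.

Take a word containing a letter $m^{SB}$. Let $\phi$ be the monomial of one of its paths, with the $S$-edge $(j,i)$ of that letter removed, and sum over paths. In $(uS_{\bar\mu})_{ji}=\sum_lu_{jl}(S_{\bar\mu})_{li}$ there are four cases.
\begin{itemize}
\item If $l$ is a new vertex, we obtain the term $u\,m^{SB}$.
\item If $l$ is the next vertex on the path and $B=S$, the sum over $i$ gives the term $u$.
\item If $l$ is the preceding vertex, joined to $j$ by a $z$-edge, the squared edge cancels the derivative term up to $o(1)$.
\item Every other coincidence removes a free index without doubling an edge, and is $o(1)$ in norm.
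\end{itemize}
This gives the first relation in (\ref{rel}), with arbitrary prefix and suffix. The second is its transpose. Pairing the estimation error with elements of $\mathcal J$ proves the lower bound.

It follows that the polynomials in the observations, of any block type, belong to $\mathcal A$. Conversely, modulo $\mathcal J$ and words longer than $k$, the relations rewrite every word in the letters $z$ and $m^{WW}$ alone. The vectors of length at most $k$ orthogonal to $\mathcal J$ thus form a space of dimension at most the number of such words. There are exactly as many products of at most $k$ observed factors. They are linearly independent, as their top-degree terms in $z,m^{WW}$ show. So they span that space, which proves the upper bound and identifies $\mathfrak m$.
\end{IEEEproof}

Projecting $\Psi$ on the multiples of the relations that have length at most $k$ gives explicit numbers $\mathfrak m_k^-\uparrow\mathfrak m^-$.

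\subsection{An operator domain}
A \emph{point} on a Hilbert space $\mathcal H_\f\oplus\mathcal H_\x$ assigns to each letter $L$ a bounded operator of the corresponding block type, so that (\ref{rel}) holds. Its \emph{costs} are
\[
C_\mu=\sum_{L\text{ of row type }\mu}LL^*,\qquad C=C_\f\oplus C_\x .
\]
The operators $u$ and $n=m^{SS}$ are free coordinates. With $e=1-u$, the other letters are given by
\[
\sqrt t\,m^{WS}=en-u,\qquad m^{SW}\sqrt t=ne-u,\qquad\sqrt t\,m^{WW}\sqrt t=e(ne-u).
\]
Let $\mathbb D$ be the bounded open set of coordinates for which $\|C_\f\|<\alpha$ and $\|C_\x\|<\pi$. Norms of operators are operator norms from now on.

\begin{lemma}\label{crit}
Suppose $\mathbb D$ is connected on every Hilbert space for the parameters $(\Delta,a,b)$. Then for every $\theta>1$,
\[
\mathfrak m(\Delta,a,b)\le\mathfrak m^-(\theta\Delta,a/\theta,b/\theta).
\]
\end{lemma}

\begin{IEEEproof}
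On $\mathbb D$, the letters divided by $\sqrt{d_\mu}$, where $\mu$ is the row type, form a strict row contraction. Every $f\in\mathcal F$ can therefore be evaluated on $\mathbb D$ as a locally uniformly convergent series, analytic in $(u,n)$.

Take $f=\Psi-\mathsf P_{\mathcal A}\Psi$. By finite-dimensional duality, for every $k$ it agrees up to length $k$ with an element of $\mathcal J$. Its Taylor series at the origin thus vanishes. By connectedness, $f=0$ throughout $\mathbb D$.

Let $\mathcal J_0$ be the ideal for $(\theta\Delta,a/\theta,b/\theta)$. Compress left multiplication by the letters to $\mathcal J_0^\perp$. Since $\mathcal J_0$ is an ideal, compression is multiplicative, and we get a point for those parameters. The letters of row type $\mu$ act on $\mathcal F$ as $\sqrt{d_\mu}$ times isometries with orthogonal ranges. Hence $C_\mu\preceq d_\mu$.

Let $\Theta$ multiply each $z$ and each $W$ in a word by $\theta^{-1/2}$. The rescaled letters form a point for $(\Delta,a,b)$. Only $m^{SS}$ is left unscaled. The identity $m^{SS}=u(1+m^{SS})+\sqrt t\,m^{WS}$ shows that its contribution to $C_\mu$ is at most a constant times that of the other letters. So the rescaled point lies in $\mathbb D$.

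Apply $f$, evaluated at this point, to the empty word. We obtain $\Theta f\perp\mathcal J_0^\perp$. With $\psi=\mathsf P_{\mathcal J_0^\perp}\Psi$, and since $\Theta\Psi=\Psi$,
\[
\|\psi\|^2=\langle\psi,\Theta\mathsf P_{\mathcal A}\Psi\rangle\le\|\psi\|\,\|\mathsf P_{\mathcal A}\Psi\| .
\]
This is the claim.
\end{IEEEproof}

\subsection{Connectedness}

\begin{lemma}\label{conn}
If $\alpha<1\le\pi$ and (A) or (B) holds, then $\mathbb D$ is connected for all $\Delta,b>0$.
\end{lemma}

\begin{IEEEproof}
We minimize the cost on a component, and show that the resulting stationary configuration is trivial.

\emph{Step 1: a convenient basis.} Regard $m$ as a $4\times4$ operator matrix, and put $g=1+m$. In type $\f$, use the orthonormal basis
\[
e_1=\sigma(e_S-\sqrt a\,e_W),\qquad e_2=\sigma(\sqrt a\,e_S+e_W).
\]
Define $e_3,e_4$ in type $\x$ in the same way, with $b$ and $\sigma'=(1+b)^{-1/2}$. Write $s$ and $s'$ for the vector $e_S$ in the two types. Subscripts select rows and columns. With $\xi=\sigma'u_{\f\x}$ and $\chi=\sigma'u_{\x\f}$, the relations become
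\begin{equation}\label{rel2}
m_{1\cdot}=\sigma u_{\f\x}g_{s'\cdot},\qquad m_{3\cdot}=\chi g_{s\cdot},\qquad
m_{\cdot1}=\sigma g_{\cdot s'}u_{\x\f},\qquad m_{\cdot3}=g_{\cdot s}\xi .
\end{equation}
Put $\kappa=(1-\sqrt\alpha)^{-1}$ and $\beta=\alpha/(1-\alpha)$. Since $\|m_{s\cdot}\|\le\sqrt\alpha$,
\begin{equation}\label{apriori}
\|g_{ss}^{-1}\|\le\kappa,\qquad\|\chi\|\le\kappa\sqrt\pi,\qquad\|\xi\|^2\le\|g_{ss}^{-1}m_{s\x}\|^2\le\beta .
\end{equation}
The last bound follows from $\max_p\{\alpha|p|^2-|q-p|^2\}=\beta|q|^2$, applied to row vectors $q=pg_{ss}$.

\emph{Step 2: a stationary state.} Fix a component $\mathcal C$ of $\mathbb D$. Choose $\pi'<\pi$ so that some point of $\mathcal C$ has $\|C_\x\|\le\pi'$. In case (B), choose it also so that (B) holds with $\pi'$. Let $\alpha'<\alpha$ be the infimum of $\|C_\f\|$ over such points, and set $d'=\operatorname{diag}(\alpha',\pi')$.

The function $h=\max\operatorname{spec}(C-d')$ has infimum zero on $\mathcal C$, and its small sublevel sets in $\mathcal C$ are complete. Ekeland's principle \cite{Ekeland} gives points at which $h\to0$ and all directional derivatives of $h$ are at least $-o(1)$. A directional derivative of $h$ is the maximum of $\varphi(dC)$ over the states $\varphi$ attaining $h$. By the minimax theorem, one of these states has $\|\varphi\circ dC\|=o(1)$.

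Pass to a C$^*$-ultrapower and then to the GNS representation. We get a point and a cyclic vector $w=w_\f+w_\x$, whose two parts generate orthogonal subspaces, such that $C\preceq d'$, $Cw=d'w$, and
\begin{equation}\label{kkt}
\re\sum_L\langle(dL)^*w,L^*w\rangle=0
\end{equation}
for every variation satisfying the linearized relations.

Define vectors $V_{ij}=m_{ji}^*w$, and numbers $\Phi_\mu=\langle w,C_\mu w\rangle=d'_\mu|w_\mu|^2$. For a block of $V$, $|\cdot|^2$ denotes the sum of the squared norms of its entries. We will show that $\Phi_\f=\Phi_\x=0$.

The variation $dL=LB-BL$, with $B$ self-adjoint and block diagonal, gives
\begin{equation}\label{balance}
\sum_{L\text{ of column type }\mu}|AL^*w|^2=d'_\mu|Aw_\mu|^2
\end{equation}
for every $A$ in the algebra. In particular,
\begin{equation}\label{flows}
|z_{\x\f}^*w|^2+|V_{\f\cdot}|^2=\Phi_\f=|z_{\f\x}^*w|^2+|V_{\cdot\f}|^2 .
\end{equation}

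\emph{Step 3: case (B).} Let $\Pi_\f$ select the rows of type $\f$. Substitution in (\ref{rel2}) shows that
\[
du_{\f\x}=u_{\f\x},\qquad du_{\x\f}=0,\qquad dm=\Pi_\f m+m_{\cdot s}m_{s\cdot}
\]
is an admissible variation. Equations (\ref{kkt}) and (\ref{flows}) give
\[
\Phi_\f=-\re\langle V_{s\cdot},m_{s\cdot}V\rangle\le\sqrt{\alpha\,\Phi_\f(\Phi_\f+\Phi_\x)} .
\]
Thus
\begin{equation}\label{one}
\Phi_\f\le\beta\,\Phi_\x .
\end{equation}

We now bound $\Phi_\x$ by $\Phi_\f$. We have $m_{3\x}=m_{3s}g_{ss}^{-1}m_{s\x}$ and $m_{43}=m_{4s}\xi$. By (\ref{apriori}),
\[
|V_{\x3}|^2\le\beta|V_{s3}|^2,\qquad|V_{34}|^2\le\beta|V_{s4}|^2 .
\]
Together with (\ref{flows}), this gives
\begin{equation}\label{two}
\Phi_\x\le(1+\beta)\Phi_\f+|V_{44}|^2,\qquad\sum_{j\le3}|V_{\cdot j}|^2\le(2+\beta)\Phi_\f .
\end{equation}

To control $V_{44}$, note that $du=0$, $dm=g_{\cdot4}Ag_{4\cdot}$ is admissible for every $A$. Take $A=g_{44}^*(g_{4\cdot}g_{4\cdot}^*+\delta)^{-1}$ and let $\delta\downarrow0$. Then $Ag_{4\cdot}$ converges strongly to $Q_{4\cdot}$, where $Q$ projects onto the closure of the range of $g_{4\cdot}^*$.

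Put $p=V_{44}+w_\x$. Since $V_{\cdot4}=g_{4\cdot}^*w_\x-e_4w_\x$, equation (\ref{kkt}) becomes
\[
|p|^2-\re\langle p,Q_{44}w_\x\rangle=-\sum_{j\le3}\re\langle e_4e_4^TV_{\cdot j},QV_{\cdot j}\rangle\le\tfrac18(2+\beta)\Phi_\f .
\]
Here we used that the real part of a product of two orthogonal projections is at least $-1/8$. Because $\|1-2Q_{44}\|\le1$,
\[
|V_{44}|^2=|p-w_\x|^2\le\tfrac43|w_\x|^2+4\big(|p|^2-\re\langle p,Q_{44}w_\x\rangle\big).
\]
Combine these bounds with (\ref{one}), (\ref{two}) and $|w_\x|^2=\Phi_\x/\pi'$. We obtain
\[
\Phi_\x\le\Big[\beta\Big(2+\frac{3\beta}2\Big)+\frac4{3\pi'}\Big]\Phi_\x .
\]
The bracket is the left side of (B) with $\pi'$ in place of $\pi$. Hence $\Phi_\x=\Phi_\f=0$.

\emph{Step 4: case (A).} Identity (\ref{balance}) defines bounded operators, written on the right, by
\[
(Aw)m'_{ij}=Am_{ji}^*w,\qquad(Aw)z'_{\mu\nu}=Az_{\nu\mu}^*w .
\]
They commute with the original operators, and their costs are at most $d'$. They satisfy (\ref{rel}), because the set of relations is invariant under transposition. So (\ref{apriori}) also holds for them.

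Put $\lambda=\sigma\kappa$. Condition (A) and $\pi\ge1$ give $\lambda\le1/2$ and $\sigma\|\chi\|\le1-\lambda$. Also $\sigma\|\xi\|\le\lambda/3$, since $\sqrt\beta\le\kappa/3$ for $\alpha<1$. On the indices $\mathsf g=\{1,3\}$ define
\[
T=\sigma\begin{pmatrix}0&\xi\\\chi&0\end{pmatrix},\qquad R=(1-T)^{-1},
\]
and extend both by zero. We have $\re(1-T)\succeq\rho:=\frac12+\frac\lambda3$, so $R$ exists and $\|R\|\le1/\rho$. The same holds for the right operators $T',R'$.

Substitution in (\ref{rel2}) shows that $du=u$, $dm=Rm+mR-TR^2$ is admissible. Write $p=RV_{\mathsf g\cdot}$ and $q=V_{\cdot\mathsf g}R'^*$. Using $R^*w=wR'$, equation (\ref{kkt}) gives
\[
|z^*w|^2+\rho(|p|^2+|q|^2)\le\re\langle(TR^2)^*w,V_{\mathsf{gg}}\rangle\le\rho^{-1}|T^*w|\min(|p|,|q|).
\]

By (\ref{rel2}), $V_{3s}=(\xi^*w)g'_{ss}$ and $V_{s3}=g_{ss}^*\chi^*w$. Moreover $V_{3\cdot}=p_{3\cdot}-\sigma\chi p_{1\cdot}$ and $V_{\cdot3}=q_{\cdot3}-\sigma q_{\cdot1}\chi'^*$. Therefore
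\begin{align*}
|T^*w|^2&\le\lambda^2\big(|V_{3s}|^2+|V_{s3}|^2\big)\le\lambda^2\big(1+(1-\lambda)^2\big)(|p|^2+|q|^2)\\
&\le2\lambda^2(1-\lambda/3)^2(|p|^2+|q|^2).
\end{align*}
Since
\[
\rho^2-\lambda(1-\lambda/3)=\big(\tfrac12-\tfrac{2\lambda}3\big)^2>0,
\]
we conclude that $z^*w$, $p$ and $q$ vanish.

Only the $\{2,4\}$ block of $V$ remains. As $1-T$ is invertible, there is an admissible variation with $du=0$ and any prescribed $\{2,4\}$ block. Prescribing the block of $m$ itself in (\ref{kkt}) shows that $V=0$. Again $\Phi_\f=\Phi_\x=0$.

\emph{Step 5: the component contains the origin.} Since $\pi'>0$, we have $w_\x=0$, and so $\alpha'=0$. Thus $\mathcal C$ contains points with $\|C_\x\|\le\pi'$ and $C_\f$ arbitrarily small. From such a point, a short segment in $\mathbb D$ sets $u_{\f\x}$ and the $\f$-row of $n$ to zero.

Next scale $u_{\x\f}$ and $n_{\x\f}$ together to zero. This scales the letters of type $\x\f$ and fixes those of type $\x\x$. Finally scale $n_{\x\x}$ to zero. Neither operation increases the costs, so $0\in\mathcal C$.
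\end{IEEEproof}

\subsection{Proofs of the theorems}
By I-MMSE,
\[
L_N(\Delta,a,b):=\int_0^{1/\Delta}e_N(1/s,a,b)\,ds=2G_N-\tfrac MN\log(1+a)-\tfrac PN\log(1+b).
\]
These functions are equicontinuous. Let $L$ and $L^-$ be the corresponding integrals of $\mathfrak m$ and $\mathfrak m^-$. Lemma~\ref{bounds} and Fatou's lemma give
\[
L^-\le\liminf L_N\le\limsup L_N\le L .
\]
Lemmas~\ref{crit} and~\ref{conn} give
\[
L(\Delta,a,b)\le\theta L^-(\theta\Delta,a/\theta,b/\theta)\le\theta\liminf_NL_N(\theta\Delta,a/\theta,b/\theta).
\]
Letting $\theta\downarrow1$ proves $L_N\to L$, that is, $G_N\to\mathcal G$.

Conditions (\ref{cond}) persist when $a$ increases. Hence also
\[
\theta L^-(\Delta,a,b)\ge L(\Delta/\theta,\theta a,\theta b).
\]
By continuity of the limit, $L^-=L$. So $\mathfrak m^-=\mathfrak m$ for almost every $\Delta$, and $e_N\to\mathfrak m$ there. This proves Theorem~\ref{thG}. By monotone convergence, substituting $\mathfrak m_k^-$ and $\mathfrak m_k$ in (\ref{G}) gives lower and upper bounds that both converge to $\mathcal G$.

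Conditions (\ref{cond}) do not involve $b$. Thus $G_N(\Delta,a,b+v)$ converges locally uniformly in $v$, and Proposition~\ref{red} gives (\ref{formula}). Finally, $I_N$ is concave in each of $a$, $b$ and $1/\Delta$. Its derivatives therefore converge wherever those of the limit exist. The I-MMSE relation completes the proof of Theorem~\ref{thmain}. \hfill$\blacksquare$

\section{Perspectives}
Proposition~\ref{red} and Lemma~\ref{bounds} hold for all aspect ratios, so they always give upper and lower bounds on the mutual information. We have not proved that these bounds agree outside (\ref{cond}), and we do not expect the conditions to be sharp. We also have no closed form for $\mathcal G$ and no rate for its approximations.

Our efficient estimators concern Gaussian signals. For sparse signals, (\ref{formula}) gives the benchmark against which message passing should be compared, but it does not say when that benchmark can be reached in polynomial time.

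\end{document}
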